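# Approximate Momentum Beats Exact Momentum: The Round Complexity of Local Steps in 0/1 Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

To save communication, 0/1 Adam does not synchronize its momentum. After every $H$ local steps it rebuilds the momentum from the displacement of the model. We ask what this approximation costs and find that it can be a gain. With frozen variance and exact averaging, we determine the optimally tuned round complexity on smooth strongly convex objectives with condition number $\kappa$, for every $H\le\kappa$ and up to absolute constants. It is $\kappa$ for $H\le2$, $\sqrt\kappa$ for $3\le H\le\sqrt\kappa$, and $\kappa/H$ beyond. Synchronizing the true momentum takes order $\kappa/H$ rounds. Thus the approximation gives Nesterov's accelerated rate from three local steps on, and further local steps bring no improvement in order until $H$ reaches $\sqrt\kappa$. With stochastic gradients, the accelerated regime also has linear speedup in the number of workers.

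## 1 Introduction

Local steps reduce communication by letting workers run independently between synchronizations. For a momentum method, the workers then disagree on two vectors, the model and the momentum. Averaging both doubles the traffic.

Lu et al. [1] avoid the second vector in **0/1 Adam**. Once Adam's variance is frozen, the displacement over a round is a linear function of the momenta used in that round. The workers can therefore recover their average momentum from the displacement, and they use it in place of the current momentum. Lu et al. justify this by the slow change of momentum, and their analysis treats the difference as an error term.

This leaves a natural question: *how many communication rounds does the reconstruction cost, compared with synchronizing the true momentum?*

On smooth strongly convex objectives, we show that it can save a factor of order $\sqrt\kappa$. With exact gradients and the true momentum, the method is Polyak's heavy ball, which does not accelerate on this class [2]. The reconstruction supplies the damping that heavy ball lacks. Our contributions are the following.

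- We prove an accelerated rate for every $H\ge3$, with constants independent of $H$ and with linear speedup under gradient noise (Section 5, Theorem 1).
- We prove that no tuning accelerates when $H=2$, so the threshold is exactly three (Section 5, Theorem 2).
- We prove matching lower bounds for all larger $H\le\kappa$. One ingredient is an objective on which each round returns exactly to its non-optimal starting point (Theorem 2 and Lemma 7).

## 2 Related Work

**Momentum with local steps.** Yu et al. [3] analyze local momentum SGD with both vectors averaged. SlowMo [4] and FedCM [5] form a global momentum from model differences, using updates different from the one studied here. Lu et al. [1] treat non-convex objectives with the momentum parameter regarded as a constant, so acceleration does not arise. FedAc [6] accelerates local SGD by running a Nesterov-type method and averaging two vectors per round. We compare rates in Section 5.

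**Acceleration of heavy ball.** Heavy ball accelerates on quadratics [7]. Goujaud, Taylor and Dieuleveut [2] show that no constant tuning accelerates on all smooth strongly convex functions. The case $H=1$ of Theorem 2 is therefore known, and our construction for $H=2$ adapts their cycles on roots of unity. Later work treats dimension one [8], the optimal rate constant [9], and other stationary discretizations, including starts from rest [10]. With a Lipschitz Hessian and a bounded initial gap, $O(\kappa^{3/4})$ iterations halve the error [11].

Explicit gradient-difference terms are known to give full acceleration [12, 13, 14]. The gradient–velocity term in our energy is borrowed from that literature. The method studied here has no gradient-difference term and no extra query point, and our analysis needs no Hessian regularity. To our knowledge, neither its acceleration nor its dependence on $H$ has been established before.

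## 3 A Closer Look at Momentum Reconstruction

**Problem formulation.** There are $n$ workers minimizing $f(x)=\mathbb E_\zeta f(x;\zeta)$ with samples from a common distribution. We freeze the variance $v$, as Lu et al. do whenever their synchronization interval exceeds one. Multiplying $x$ coordinatewise by $(v+\epsilon)^{1/4}$ then removes the preconditioner. All constants below refer to these coordinates. To isolate the reconstruction, we take the AllReduce to be exact.

> **Algorithm 1: one round of 0/1 Adam with frozen variance**
>
> 1. Each worker starts from the common $(x,m)$ and sets $u^{(i)}=0$.
> 2. It repeats the following $H$ times, with $g^{(i)}$ a stochastic gradient at $x^{(i)}$:
> $$m^{(i)}\leftarrow\beta m^{(i)}+(1-\beta)g^{(i)},\qquad x^{(i)}\leftarrow x^{(i)}-\gamma m^{(i)},\qquad u^{(i)}\leftarrow u^{(i)}+\gamma m^{(i)}.$$
> 3. The workers compute $\bar u=\frac1n\sum_iu^{(i)}$ and set $x\leftarrow x-\bar u$ and $m\leftarrow\bar u/(H\gamma)$.

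The momentum is initially zero, and $x^{[r]}$ denotes the model after $r$ rounds.

**Indexing.** We move the model with the updated momentum and normalize by the $H$ steps of the round. The listing in [1] has shifted indices in both places. Read literally, it would never use a gradient when $H=1$, a setting used in the experiments there. Our results concern the indexing above.

**Heavy-ball form.** Put $h=1-\beta$, $\alpha=\gamma h$ and $p=-\gamma m$. With exact gradients the workers agree, and a round is
$$p_{k+1}=\beta p_k-\alpha\nabla f(x_k),\qquad x_{k+1}=x_k+p_{k+1},\qquad 0\le k<H.\tag{1}$$
The next round starts at $x_H$ with velocity $(x_H-x_0)/H$.

**Exact synchronization and its limitation.** Synchronizing the true momentum would keep the velocity $p_H$. The run would then be ordinary heavy ball. By [2], it needs order $\kappa$ steps, hence order $\kappa/H$ rounds, per constant-factor reduction of the error.

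## 4 Why Three Local Steps

This section gives the intuition. Complete proofs are in Appendix A.

**Reconstruction as damping.** Measure time in rounds by setting
$$\tau=1/H,\qquad V_k=Hp_k,\qquad F=\alpha H^2(f-f^*),\qquad g_k=\nabla F(x_k).$$
Then (1) becomes
$$V_{k+1}=\beta V_k-\tau g_k,\qquad x_{k+1}=x_k+\tau V_{k+1}.\tag{2}$$
A round maps $(x,V)$ to $(x+W,W)$, where $W=x_H-x_0$.

Acceleration requires very little friction, so we examine $\beta=1$. Let $M=(H+1)/(2H)$ and consider the energy $F+\|V\|^2/(2M)-s\langle\nabla F,V\rangle$. To leading order, its change over a round is at most
$$\sum_{k=0}^{H-1}(a_k-s)\langle g_{k+1}-g_k,V_{k+1}\rangle-M\Big(\frac12-s\Big)\|g_0\|^2,\qquad a_k=\frac{(H-k)(k+2)}{H(H+1)}.\tag{3}$$
The inner products are nonnegative by convexity. All terms therefore have the right sign when $\max_ka_k\le s\le1/2$.

| $H$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
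| $\max_k a_k$ | $1$ | $2/3$ | $1/2$ | $\le9/20$ |

For $H\ge4$ there is room to absorb the lower-order terms. For $H=3$ there is none, and we use an exact identity. For $H\le2$ we construct cycles.

**Two obstacles to longer rounds.** To benefit from a larger $H$, the method must take a larger step per round. If friction is weak, the reconstruction resonates with oscillations whose half-period is close to one round. Stronger friction suppresses this resonance. But if the step is large enough to beat gradient descent despite that friction, a non-quadratic objective can steer the round along a closed loop. The displacement and the reconstructed momentum are then zero, so the loop repeats forever.

## 5 Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Curvature).** The objective belongs to $\mathcal F_{\mu,L}$, the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

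**Assumption 2 (Noise).** Samples are independent across workers and steps. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Remarks on the assumptions.** Compared with [1], we add strong convexity and drop the bound on the gradients. The lower bounds hold already with $\sigma=0$.

**Theorem 1.** *Under Assumptions 1 and 2, let $H\ge3$ and $0<\nu\le c/\sqrt\kappa$. Run Algorithm 1 with*
$$\beta=1-\frac\nu H,\qquad\gamma=\frac{\nu}{\mu H}.$$
*Then for every $R\ge0$,*
$$\mathbb Ef(x^{[R]})-f^*\le C\left[e^{-c\nu R}\big(f(x^{[0]})-f^*\big)+\frac{\nu\sigma^2}{\mu nH}+\frac{\kappa^2\nu^4\sigma^2}{\mu H}\right].$$

Without noise, $O(\sqrt\kappa\log(1/\varepsilon))$ rounds give relative error $\varepsilon$. For fixed $H$, this is the optimal order of gradient evaluations [15].

With noise, let $T=HR$ and take $\nu=\min\{c/\sqrt\kappa,\tilde\Theta(1/R)\}$. The last two terms become
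$$\tilde O\left(\frac{\sigma^2}{\mu nT}+\frac{\kappa^2\sigma^2}{\mu TR^3}\right).$$
These are the noise terms of FedAc-II [6], obtained here with one communicated vector per round in place of two. For fixed $\kappa$, linear speedup needs $\tilde O(n^{1/3})$ rounds. The exponential term of FedAc improves with $H$, whereas ours does not. The next theorem shows that this is a property of Algorithm 1.

Define the *rate* of a noiseless run as $\limsup_r\|x^{[r]}-x^*\|^{1/r}$. Take its supremum over all finite dimensions, all $f\in\mathcal F_{\mu,L}$ and all starting points. Let $\varrho(H,\kappa)$ be the infimum of this worst-case rate over $\gamma>0$ and $\beta\in[0,1)$. The *round complexity* is $N(H,\kappa)=1/(1-\varrho(H,\kappa))$.

**Theorem 2.** *For all integers $1\le H\le\kappa$, up to absolute constant factors,*
$$N(H,\kappa)\asymp\begin{cases}\kappa,&H\le2,\\[2pt] \min\{\sqrt\kappa,\ \kappa/H\},&H\ge3.\end{cases}$$

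Thus reconstruction is never worse in order than exact synchronization. For $3\le H\le\sqrt\kappa$, it saves a factor of order $\sqrt\kappa/H$ in rounds while sending half as much in each. The lower bounds use zero initial momentum and, for each tuning, a single objective for the whole run.

## 6 Conclusion

Momentum reconstruction was introduced in 0/1 Adam to avoid sending a vector. We showed that it also accelerates the method exactly when rounds contain at least three steps, and we determined the round complexity for every interval up to $\kappa$. Our results assume constant parameters, frozen variance and exact averaging, and we have not optimized the constants. Whether the acceleration survives 1-bit compression remains open.

## Appendix A: Theoretical Analysis

Write $b_k=1+\beta+\dots+\beta^{k-1}$, with $b_0=0$. Solving (2) from $(x,V)$ gives
$$x_k=x+\tau\beta b_kV-\tau^2\sum_{j<k}b_{k-j}\,g_j.\tag{4}$$
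Each weight $\tau^2b_{k-j}$ is at most $\tau$, so the weights sum to at most one.

### A.1 Proof of Theorem 1

Translate so that $x^*=0$. With the stated parameters, $F=(\nu^2/\mu)(f-f^*)$ lies in $\mathcal F_{\nu^2,\ell}$, where $\ell=\kappa\nu^2$. We assume $\ell\le\ell_0$ for a sufficiently small absolute constant $\ell_0\le1/4$. The constants $C$ do not depend on $\ell_0$. We have $\nu\le\sqrt\ell$ and
$$\|\nabla F(x)\|^2\le2\ell F(x),\qquad\nu^2\|x\|^2\le2F(x),\qquad\langle\nabla F(x),x\rangle\ge F(x).\tag{5}$$

Let $(s,s')=(1/2,1/12)$ if $H=3$, and $(s,s')=(19/40,0)$ if $H\ge4$. Define
$$\begin{aligned}
U(x,V)&=F(x)+\|V\|^2,\\
E(x,V)&=F(x)+\frac{\|V\|^2}{2M}-s\langle\nabla F(x),V\rangle+s'\|\nabla F(x)\|^2,\\
\Phi(x,V)&=E(x,V)+\frac\nu{40}\langle x,V\rangle.
\end{aligned}$$
Lemma 1 shows that $\Phi$ is comparable to $U$. Lemma 3 shows that a noiseless round contracts $\Phi$ by the factor $1-c\nu$. It remains to add noise.

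Condition on the state $(x,V)$ at the start of a round. Let $x_k$ and $W$ describe the noiseless round from that state. Worker $i$ uses $\nabla F(x_j^{(i)})+\xi_j^{(i)}$ in place of $g_j$. By (4),
$$x_k^{(i)}-x_k=-Z_k^{(i)}-\tau^2\sum_{j<k}b_{k-j}\big(\nabla F(x_j^{(i)})-\nabla F(x_j)\big),\qquad Z_k^{(i)}=\tau^2\sum_{j<k}b_{k-j}\xi_j^{(i)}.$$
The $\xi_j^{(i)}$ are martingale differences, so
$$\mathbb E\|Z_k^{(i)}\|^2\le\varsigma^2:=\frac{\nu^4\sigma^2}{\mu^2H}.$$
Minkowski's inequality gives $\max_k\|x_k^{(i)}-x_k\|_{L^2}\le\varsigma/(1-\ell)\le2\varsigma$. The sum of gradient differences above therefore has $L^2$ norm at most $2\ell\varsigma$.

The $Z_H^{(i)}$ are independent and centered. Hence the averaged displacement is $W+e$, where
$$\|\mathbb Ee\|\le2\ell\varsigma,\qquad\mathbb E\|e\|\le2\varsigma,\qquad\mathbb E\|e\|^2\le\frac{2\varsigma^2}n+8\ell^2\varsigma^2.$$
The next state is $(x+W+e,W+e)$. Apply Lemma 1 at $(x+W,W)$, then Lemma 3 and Young's inequality:
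$$\begin{aligned}
\mathbb E\Phi^+&\le(1-c\nu)\Phi+C\ell\varsigma\sqrt\Phi+C\varsigma^2\Big(\frac1n+\ell^2\Big)\\
&\le\Big(1-\frac{c\nu}2\Big)\Phi+C\varsigma^2\Big(\frac1n+\frac{\ell^2}\nu\Big).
\end{aligned}$$
The initial velocity is zero, so iterating yields
$$\mathbb EF(x^{[R]})\le Ce^{-c\nu R/2}F(x^{[0]})+C\varsigma^2\Big(\frac1{n\nu}+\frac{\ell^2}{\nu^2}\Big).$$
Multiplying by $\mu/\nu^2$ proves the theorem. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** The tuning $\beta=0$, $\gamma=1/L$ is gradient descent, with rate at most $(1-1/\kappa)^H$. Hence $N\le2\kappa/H$. For $H\ge3$, Theorem 1 with $\sigma=0$ gives $N\le C\sqrt\kappa$.

**Lower bounds.** Replace $f$ by $\alpha f$, so that $\alpha=1$ in (1). A tuning is now a pair $L>0$, $h\in(0,1]$, with $\mu=L/\kappa$. Lemmas 4, 6 and 7 use this normalization.

Call a tuning *bad* if some run from zero momentum has rate at least one. Fix a tuning that is not bad, and let $\varrho$ be its worst-case rate. By Lemma 4(a) and (b),
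$$L<6,\qquad1-\varrho\le\min\Big\{H\sqrt{2\mu},\ \frac{8\mu H}h\Big\}.\tag{6}$$
Since $N\ge1$, we may assume $\kappa\ge C_3H$. Here $C_3=\max\{C_1,C_2\}$, with $C_1,C_2$ from Lemmas 6 and 7.

If $H\le2$, Lemma 6 forces $L<C_1h$. Then (6) gives $1-\varrho\le16C_1/\kappa$.

If $H\ge3$, we claim that for a large absolute constant $C_4$,
$$LH^2\le C_4\qquad\text{or}\qquad L\le C_4h.$$
Suppose both fail. Then $L\ge C_2\max\{h,\mu\}$, so Lemma 7 forces $LH<C_2$. Consequently,
$$H^2>\frac{C_4}6,\qquad hH<\frac{C_2}{C_4},\qquad\mu H^2=LH\cdot\frac H\kappa\le1,\qquad LH^2\ge16.$$
For large $C_4$, Lemma 4(c) makes the tuning bad, a contradiction.

The claim and (6) give $1-\varrho\le C\max\{\kappa^{-1/2},H/\kappa\}$, as required. ∎

### A.3 Technical Lemmas

Lemmas 1–3 use the notation and assumptions of A.1.

**Lemma 1.** *Let $\Psi$ be $E$ or $\Phi$. Then $U/2\le\Psi\le2U$. Moreover, for each $(x,V)$ there is a vector $\Lambda$ with $\|\Lambda\|\le C\sqrt U$ such that, for all $e$,*
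$$\Psi(x+e,V+e)\le\Psi(x,V)+\langle\Lambda,e\rangle+C\ell\sqrt U\,\|e\|+C\|e\|^2,$$
*where $U=U(x,V)$.*

*Proof.* We have $3/4\le1/(2M)\le1$. By (5), the terms containing $\nabla F$ are $O(\sqrt\ell\,U)$, and $\nu|\langle x,V\rangle|\le U$. This gives the first claim.

For the second, expand each term using
$$F(x+e)\le F(x)+\langle\nabla F(x),e\rangle+\tfrac\ell2\|e\|^2,\qquad\|\nabla F(x+e)-\nabla F(x)\|\le\ell\|e\|.$$
For $E$, take $\Lambda=(1-s)\nabla F(x)+V/M$. For $\Phi$, add $\nu(x+V)/40$. The bound on $\|\Lambda\|$ follows from (5). ∎

**Lemma 2.** *For $H\ge3$, a round of (2) with $\beta=1$ does not increase $E$.*

*Proof.* **Case $H\ge4$.** Put
$$d_k=g_{k+1}-g_k,\qquad D=\sum_{k<H}\|d_k\|,\qquad G=\|g_0\|+D.$$
Every gradient in the round has norm at most $G$. Since $W$ is the average of $V_1,\dots,V_H$, any two of $V_0,\dots,V_H,W$ are within distance $G$. By (4),
$$V-W=M\Big(g_0+\sum_kt_kd_k\Big),\qquad t_k=\frac{(H-k)(H-k-1)}{H(H+1)}.$$
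Convexity gives
$$\begin{aligned}
F(x_H)-F(x_0)&\le\sum_k\langle g_{k+1},x_{k+1}-x_k\rangle\\
&=\langle g_0,W\rangle+\sum_k\langle d_k,x_H-x_k\rangle\\
&=\langle g_0,W\rangle+\sum_k(1-k\tau)\langle d_k,W\rangle+O(DG).
\end{aligned}$$
The formula for $V-W$ gives
$$\begin{aligned}
\frac{\|W\|^2-\|V\|^2}{2M}&=-\langle g_0,W\rangle-\sum_kt_k\langle d_k,W\rangle-\frac M2\|g_0\|^2+O(DG),\\
\langle g_H,W\rangle-\langle g_0,V\rangle&=\sum_k\langle d_k,W\rangle-M\|g_0\|^2+O(DG).
\end{aligned}$$
Now $1-k\tau-t_k=a_k$, and replacing $W$ by $V_{k+1}$ in the sums costs $O(DG)$. So the change of $E$ is at most (3) plus $CDG$.

For $H\ge4$,
$$a_k\le\frac{(H+2)^2}{4H(H+1)}\le\frac9{20}=s-\frac1{40}.$$
Co-coercivity gives $\langle d_k,V_{k+1}\rangle\ge H\|d_k\|^2/\ell$, and these lower bounds sum to at least $D^2/\ell$. Therefore
$$E^+-E\le-\frac{D^2}{40\ell}-\frac{\|g_0\|^2}{80}+CD(\|g_0\|+D).$$
This is nonpositive when $\ell_0$ is small.

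**Case $H=3$.** Put $\phi=F/9$, $q_k=\nabla\phi(x_k)$ and $u=x_1-x_0=V/3-q_0$. Then
$$E/9=\phi(x_0)+\tfrac34\|u\|^2.$$
The three displacements are $u$, $u-q_1$ and $u-q_1-q_2$. The value of $u$ in the next round is
$$u^+=u-\tfrac23q_1-\tfrac13q_2-q_3.$$
Expanding both sides verifies the identity
$$\begin{aligned}
&\sum_{k=0}^2\langle q_{k+1},x_{k+1}-x_k\rangle+\tfrac12\langle q_3-q_2,x_3-x_2\rangle+\tfrac34\big(\|u^+\|^2-\|u\|^2\big)\\
&\qquad=\tfrac1{12}\|q_1-q_2\|^2+\tfrac14\|q_1-q_3\|^2+\tfrac12\|q_2-q_3\|^2.
\end{aligned}$$
The right side is at most $\|q_2-q_1\|^2+\|q_3-q_2\|^2$, and $\langle q_3-q_2,x_3-x_2\rangle\ge0$. Smoothness and convexity give
$$\phi(x_{k+1})-\phi(x_k)\le\langle q_{k+1},x_{k+1}-x_k\rangle-\frac9{2\ell}\|q_{k+1}-q_k\|^2.$$
Summing over $k$ and using $9/(2\ell)\ge1$ proves $E^+\le E$. ∎

**Lemma 3.** *A noiseless round with $\beta=1-\tau\nu$ satisfies $\Phi(x+W,W)\le(1-c\nu)\Phi(x,V)$.*

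*Proof.* Write $U=U(x,V)$ and $\rho=\tau\beta b_H$. For $k\le H$ we have $k\tau\nu/2\le1-\beta^k\le k\tau\nu$. Hence
$$\frac\nu4\le1-\rho\le\nu,\qquad0\le k-b_k\le k\nu,\qquad|\tau\beta b_k-k\tau\rho|\le\nu.$$

Let $\hat x_k$ and $\hat W$ describe the round with $\beta=1$ started at $(x,\rho V)$. In either round, (4) gives
$$\max_k\|x_k-x\|\le\|V\|+\|\nabla F(x)\|+\ell\max_k\|x_k-x\|.$$
So both rounds stay within $C\sqrt U$ of $x$, and their gradients have norm at most $C\sqrt{\ell U}$. Subtracting the two instances of (4),
$$\|x_k-\hat x_k\|\le|\tau\beta b_k-k\tau\rho|\,\|V\|+C\nu\sqrt{\ell U}+\ell\max_j\|x_j-\hat x_j\|.$$
Thus the maximum is at most $C\nu\sqrt U$. At $k=H$ the first term vanishes, so $\|W-\hat W\|\le C\nu\sqrt{\ell U}$.

Lemmas 1 and 2 give $U(x+\hat W,\hat W)\le4U$, and then
$$\begin{aligned}
E(x+W,W)&\le E(x,\rho V)+C\nu\sqrt\ell\,U\\
&\le E(x,V)-\frac{3\nu}{16}\|V\|^2+C\nu\sqrt\ell\,U.
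\end{aligned}\tag{7}$$

Next, $W=\rho V-\sum_jw_jg_j$, where the weights $w_j=\tau^2b_{H-j}$ have sum in $[1/4,1]$. By (5) and convexity,
$$\langle g_j,x\rangle\ge F(x_j)-\langle g_j,x_j-x\rangle\ge F(x)-C\sqrt\ell\,U.$$
Also $\|W\|^2\le\|V\|^2+C\sqrt\ell\,U$, and
$$(1-\rho)|\langle x,V\rangle|\le\sqrt{2F(x)}\,\|V\|\le F(x)/8+4\|V\|^2.$$
Therefore
$$\begin{aligned}
\langle x+W,W\rangle-\langle x,V\rangle&=\|W\|^2-(1-\rho)\langle x,V\rangle-\sum_jw_j\langle g_j,x\rangle\\
&\le5\|V\|^2-F(x)/8+C\sqrt\ell\,U.
\end{aligned}$$
Add $\nu/40$ times this inequality to (7):
$$\Phi^+-\Phi\le-\nu\Big(\frac{\|V\|^2}{16}+\frac{F(x)}{320}\Big)+C\nu\sqrt\ell\,U.$$
For small $\ell_0$, Lemma 1 bounds the right side by $-c\nu\Phi$. ∎

**Lemma 4 (Quadratics).** *In the normalization of A.2:*

*(a) The worst-case rate satisfies $1-\varrho\le\min\{H\sqrt{2\mu},\,8\mu H/h\}$.*

*(b) If $L\ge6$, the tuning is bad.*

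*(c) There are absolute constants $H_0,c_0>0$ such that the tuning is bad whenever $H\ge H_0$, $hH\le c_0$, $\mu H^2\le1$ and $LH^2\ge16$.*

*Proof.* On $f(x)=ax^2/2$ with $a\in[\mu,L]$, write $x_H=Px_0+Q\cdot Hp_0$. Starting from rest at $1$,
$$x^{[r+1]}=(P+Q)x^{[r]}-Qx^{[r-1]},\qquad x^{[-1]}=x^{[0]}=1.$$
Let $z_1,z_2$ be the roots of $\chi(z)=z^2-(P+Q)z+Q$, with $|z_1|\ge|z_2|$. Then
$$x^{[r]}-z_2x^{[r-1]}=z_1^r(1-z_2).$$
If $z_2=1$, then $P=1$ and the run is constant. In all cases the rate is at least $\min\{1,|z_1|\}$.

(a) Take $a=\mu$. Put $\Gamma=\mu\sum_{k=1}^Hb_k$, $y=\mu H/h$ and $\rho=\beta b_H/H$. Then
$$\Gamma\le\min\{\mu H^2,y\},\qquad1-\rho=\Gamma/y.$$
If $\Gamma>1/2$, both bounds are trivial. Otherwise (4) shows that rounds started at $(x_0,Hp_0)=(1,0)$ or $(0,1)$ satisfy $|x_k|\le2$. Hence $|1-P|\le2\Gamma$ and $|Q-\rho|\le2\Gamma$. In particular,
$$|1-z_1|\,|1-z_2|=|1-P|\le2\Gamma,$$
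which gives the first bound.

For the second we may assume $y\le1/8$. Then
$$(1-z_1)+(1-z_2)=2-P-Q\ge\frac\Gamma y-4\Gamma\ge\frac{\Gamma}{2y}.$$
One root is at distance at least $\Gamma/(4y)$ from $1$, so the other is within $8y$ of $1$.

(b) Take $a=L$. From rest at $1$, we have $|x_1|\ge5$ and $x_{k+1}=(1+\beta-a)x_k-\beta x_{k-1}$. Induction gives $|x_{k+1}|\ge3|x_k|$. Hence $|\chi(1)|=|1-P|\ge4$, which is impossible if both roots lie in the open unit disk.

(c) Take $a=\vartheta^2/H^2$ with $\vartheta=7\pi/6$. In the variables $(x,Hp)$, one step has matrix
$$I+\frac1H\begin{pmatrix}0&1\\-\vartheta^2&0\end{pmatrix}+O(h+H^{-2}).$$
Taking the $H$-th power gives $P=\cos\vartheta+O(hH+1/H)$ and $Q=(\sin\vartheta)/\vartheta+O(hH+1/H)$. Thus
$$\chi(-1)=1+P+2Q=1-\frac{\sqrt3}2-\frac6{7\pi}+O(hH+1/H).$$
This is negative for suitable $H_0$ and $c_0$, so $\chi$ has a root below $-1$. ∎

The next lemma is the standard bump-function construction.

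**Lemma 5.** *Let $f\in\mathcal F_{\mu',L'}$ on a Hilbert space. Suppose finitely many points $y_k$ and radii $r_k>0$ satisfy $\|y_k-y_l\|\ge r_k$ for $l\ne k$, and let $\|u_k\|\le\varepsilon r_k$. If $C\varepsilon<\mu'$, there is $\tilde f\in\mathcal F_{\mu'-C\varepsilon,\,L'+C\varepsilon}$ with*
$$\nabla\tilde f(y_k)=\nabla f(y_k)+u_k$$
*that equals $f$ outside the balls $B(y_k,r_k/2)$.*

*Proof.* Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1/5,\infty)$. Add to $f$ the functions
$$\langle u_k,y-y_k\rangle\,\psi\big(\|y-y_k\|^2/r_k^2\big).$$
Their supports are disjoint, and their Hessians have norm at most $C\|u_k\|/r_k$. ∎

**Lemma 6 (Cycles).** *There is an absolute constant $C_1$ such that, for $H\le2$, every tuning with $C_1\max\{h,\mu\}\le L\le6$ is bad.*

*Proof.* Let $\delta$ be a small absolute constant and set $C_1=\delta^{-2}$. Choose an integer $K$ such that $\theta=2\pi/K$ satisfies $\delta L/4\le\theta^2\le\delta L$. Then $h,\mu\le4\delta\theta^2$ and $\theta^2\le6\delta$.

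**A cycle in the plane.** Identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta=e^{i\theta}$. For $w\ne0$, let $\Pi$ be the regular polygon with vertices $w\zeta^j$. Define
$$f(x)=\mu|x|^2+\max_{y\in\Pi}\Big\{\langle x,y\rangle-\frac{2|y|^2}L\Big\}.$$
This function lies in $\mathcal F_{2\mu,L/2}$, is minimized at $0$, and is invariant under multiplication by $\zeta$. Its gradient is $2\mu x+\operatorname{proj}_\Pi(Lx/4)$. The projection equals a vertex $y$ whenever
$$|\arg(x/y-4/L)|\le\theta/2.\tag{8}$$

Start at $x_0=1$ with $p_0=(1-\zeta^{-1})/H$. We choose $w$ so that $x_H=\zeta$. Each round then multiplies the state by $\zeta$.

For $H=2$, we want the projection to be $w$ at $x_0$ and $\zeta w$ at $x_1=1+\beta p_0-2\mu-w$. With $B=1+\beta-2\mu$, the condition $x_2=\zeta$ becomes
$$(B+\zeta)w=\frac{B\beta}2(1-\zeta^{-1})+(1-\zeta)-2\mu(B+1).$$
Define $w$ by this equation. The right side has real part $\theta^2(1+O(\delta))$ and imaginary part $O(\delta\theta^3)$. Therefore
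$$|w|=\theta^2\big(\tfrac13+O(\delta)\big),\qquad\arg w=-\theta\big(\tfrac13+O(\delta)\big).$$
Also $|x_1|=1+O(\delta)$ and $\arg x_1=\theta(\tfrac12+O(\delta))$. Hence
$$\arg\frac{x_0}w=\theta\big(\tfrac13+O(\delta)\big),\qquad\arg\frac{x_1}{\zeta w}=-\theta\big(\tfrac16+O(\delta)\big).$$
Both quotients have modulus at least $1/(2\delta L)$. Subtracting $4/L$ changes their real parts by a factor $1+O(\delta)$ and leaves their imaginary parts unchanged. So (8) holds at both points for small $\delta$.

For $H=1$, take $w=\beta(1-\zeta^{-1})+(1-\zeta)-2\mu$. Then $|w|=\theta^2(1+O(\delta))$ and $\arg w=O(\delta\theta)$, so (8) holds in the same way.

**Starting from rest.** Suppose the tuning is not bad. Add a coordinate $z$ with objective $az^2/2$, where $a\in[2\mu,L/2]$. Its iterates $z_t$ from rest at $1$, counting all local steps, tend to zero.

Each $z_t$ is a polynomial in $a$ with leading term $(-a)^t$. We can therefore choose $a$ with $z_t\ne1$ for every $t\ge1$. Then $r=\inf_{t\ge1}|z_t-1|$ lies in $(0,1]$.

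Start from rest at $(x_0,Z)$. Apply Lemma 5 at this one point, with radius $rZ$ and $u=(-\beta p_0,0)$. For large $Z$, the new objective lies in $\mathcal F_{\mu,L}$ and is still minimized at the origin. The modified first gradient supplies the missing velocity, and no later iterate meets the bump. The planar coordinates thus follow the cycle forever, a contradiction. ∎

**Lemma 7 (A round that returns to its start).** *There is an absolute constant $C_2$ with the following property. If*
$$C_2\max\{h,\mu,1/H\}\le L\le6,$$
*then there are $f\in\mathcal F_{\mu,L}$, in dimension at most $H$, and $x_0\ne x^*$ such that the round started from rest at $x_0$ ends at $x_0$. In particular, the tuning is bad.*

*Proof.* We construct a closed, well-separated path that nearly solves (1) on a quadratic, and then correct the gradients along it.

**The path.** Put $\theta=\sqrt L/4<1$. For large $C_2$ we have $H\theta\ge H\theta^2\ge5$. On $L^2([1,2];\mathbb R^3)$, with variable $\omega$, let $A$ be multiplication by $2-2\cos(\theta\omega)$. The quadratic $\frac12\langle y,Ay\rangle$ lies in $\mathcal F_{L/32,L/4}$.

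Fix a smooth function $\lambda:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\lambda_j(k)=\lambda(5k/H-j),\qquad\mathsf c_k=\cos\big((k+\tfrac12)\theta\omega\big),\qquad\mathsf s_k=\sin\big((H-k)\theta\omega\big).$$
For $-1\le k\le H$, define
$$y_k=\Big(\lambda_1(k)\mathsf s_k,\ \ \lambda_2(k)\mathsf s_k,\ \ (1-\lambda_3(k))\mathsf c_k+\lambda_3(k)\mathsf c_{H-k}\Big).$$
Then $y_{-1}=y_0=y_H$. The path is a round of (1) from rest provided that, for $0\le k<H$,
$$\nabla f(y_k)=\beta(y_k-y_{k-1})-(y_{k+1}-y_k).\tag{9}$$
The right side equals $Ay_k+u_k$, where
$$u_k=-h(y_k-y_{k-1})-(y_{k+1}-2y_k+y_{k-1}+Ay_k).$$

**Size of the corrections.** Let $\varpi_k=\theta\min\{1,(k+1)\theta\}$. We claim that
$$\|u_k\|\le C(h+1/H)\,\varpi_k.\tag{10}$$
Each of the sequences $\phi_k=\mathsf c_k,\mathsf c_{H-k},\mathsf s_k$ solves $\phi_{k+1}-2\phi_k+\phi_{k-1}+A\phi_k=0$. After multiplication by $\lambda_j(k)$, the residual in this equation is
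$$\big(\lambda_j(k+1)-2\lambda_j(k)+\lambda_j(k-1)\big)\phi_{k+1}+\big(\lambda_j(k)-\lambda_j(k-1)\big)(\phi_{k+1}-\phi_{k-1}).$$
Its norm is $O(H^{-2}+\theta/H)=O(\theta/H)$. Also $\|y_k-y_{k-1}\|\le C\theta$. This proves (10) when $k+1>H/5$, since then $\varpi_k=\theta$.

When $k+1\le H/5$, the residual vanishes and
$$\|y_k-y_{k-1}\|=\|2\sin(k\theta\omega)\sin(\theta\omega/2)\|\le C\varpi_k.$$
So (10) holds in this case too.

**Separation.** For every $t>0$, each of the inequalities
$$|\sin t\omega|\ge c\min\{1,t\},\qquad|\cos t\omega|\ge c$$
holds on a subset of $[1,2]$ of measure at least $3/4$. For $t\le1/2$ they hold everywhere. For $t\ge1/2$, the set on which $t\omega$ is within a small $\varepsilon$ of a zero of the given function has measure at most $(t/\pi+2)\,2\varepsilon/t\le9\varepsilon$. Any two such inequalities therefore hold together on measure at least $1/2$.

Let $0\le k<l<H$. There are three cases.

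- If $l\le3H/5$, the third components of $y_k$ and $y_l$ differ by
$$2\sin\big(\tfrac{k+l+1}2\theta\omega\big)\sin\big(\tfrac{l-k}2\theta\omega\big),$$
whose norm is at least $c\varpi_l$.
- If $l>3H/5$ and $k\le2H/5$, the second components differ by $\mathsf s_l$, whose norm is at least $c\theta$.
- If $l>3H/5$ and $k>2H/5$, the first components differ by
$$2\cos\big(\tfrac{2H-k-l}2\theta\omega\big)\sin\big(\tfrac{l-k}2\theta\omega\big),$$
whose norm is at least $c\theta$.

In every case, $\|y_k-y_l\|\ge c\varpi_l\ge c\varpi_k$.

**The objective.** Apply Lemma 5 to the quadratic, at $y_0,\dots,y_{H-1}$, with $r_k=c\varpi_k$. By (10), we may take $\varepsilon=C(h+1/H)\le CL/C_2$. For large $C_2$, we obtain $f\in\mathcal F_{L/64,L}\subseteq\mathcal F_{\mu,L}$ satisfying (9).

Restrict $f$ to the span of $y_0,\dots,y_{H-1}$. This span contains the gradients in (9), so they are unchanged. Finally, $\nabla f(y_0)=y_0-y_1\ne0$, so $y_0$ is not the minimizer. The round ends at $y_0$ with reconstructed momentum zero, and every later round repeats it. ∎
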